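\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{MAC Resolvability on Arbitrary Alphabets:\\ The Region and Its Exponential Strong Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frey, Bjelaković and Stańczak characterized the resolvability region of the multiple-access channel (MAC) for two transmitters, finite alphabets, an i.i.d.\ target and vanishing variational distance. We determine the region, for i.i.d.\ targets, of every stationary memoryless MAC. The number of transmitters, the alphabets and the nonnegative additive input costs are arbitrary, and no continuity is assumed. The region has a single-letter description through Rényi divergences of order tending to one. Outside of it, the variational distance of every code tends to one exponentially fast. Under continuity and compactness assumptions that cover finite and Gaussian channels, the description reduces to mutual informations. If the channel has a bounded density with respect to the target, we give an explicit exponent that is valid at every block length and has no dependence on the alphabets beyond that bound. We also exhibit finite two-user channels whose optimal rates approach the region more slowly than any prescribed negative power of the block length.
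\end{abstract}

\section{Introduction}

Many secrecy and stealth schemes work by making an observer's channel output look like a sample from a fixed memoryless source. Channel resolvability measures the randomness that the transmitters must spend for this. On a multiple-access channel, each transmitter picks a word from its own codebook, uniformly and independently of the others. The resolvability region consists of the codebook rates at which the output can be made close to the target in variational distance.

For two transmitters and finite alphabets, this region was found in~\cite[Theorem~1]{FBS}. The converse given there excludes a vanishing distance. It leaves room for codes of lower rate whose distance stays at, say, $0.01$, which would suffice in many applications. It also depends on the finiteness of the alphabets, so it does not cover Gaussian channels.

In this paper, we remove both restrictions, for any number of transmitters. Every stationary memoryless MAC has a sharp threshold. Inside a single-letter region, the target can be approximated arbitrarily well, given arbitrarily small slack in rates and costs. Outside, an observer who knows the code can tell its output from the target with exponentially small error probabilities.

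\subsection{Literature}

Output approximation goes back to Wyner~\cite{Wyner} and to Han and Verdú~\cite{HV}. The multiple-access version was introduced by Steinberg~\cite{Steinberg} and applied to secrecy by Yassaee and Aref~\cite{YA}. The work closest to ours is~\cite{FBS}, which also contains a second-order achievability result. Later, Helal, Bloch and Nosratinia~\cite{HBN} treated cribbing encoders, and Sultana and Chou~\cite{SC} constructed explicit codes.

More is known for one transmitter. For finite alphabets, Watanabe and Hayashi~\cite{WH} proved the strong converse, and He, Pradhan and Winter~\cite{HPW} found its exact exponent. Continuous alphabets are treated in~\cite{FBScont}, where the converse needs a continuity assumption. Yagi~\cite{Yagi} gave multi-letter information-spectrum formulas for general channels. For several transmitters and a fixed i.i.d.\ target, we know of no published strong converse, even for finite alphabets, and of no single-letter characterization on general alphabets.

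For message transmission over a MAC, the strong converse is due to Dueck~\cite{Dueck} and Ahlswede~\cite{Ahlswede}. Their wringing method restores approximate independence of the inputs by fixing some code symbols. Fong and Tan~\cite{FT} adapted it to Gaussian channels by quantization, and Kosut~\cite{Kosut} sharpened it. Recent converses without wringing are due to Han and Yagi~\cite{HY} for Gaussian channels and to Yavas and Tan~\cite{YT} for a class of finite channels.

Our general converse instead samples a few codewords from each codebook, under a measure that favors samples in which all combinations of codewords are good. The counting inequality behind this step is that of Kővári, Sós and Turán~\cite{KST} and Erdős~\cite{Erdos}, and the sampling is related to dependent random choice~\cite{FS}. We combine it with a Hölder argument in the manner of Arimoto~\cite{Arimoto} and a change of measure as in Tyagi and Watanabe~\cite{TW}.

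\section{Overview and Main Contributions}

Our contributions are the following.
\begin{enumerate}
\item We characterize the resolvability region on arbitrary alphabets and prove an exponential strong converse. Section~\ref{sec:direct} contains the direct part, and Section~\ref{sec:converse} contains the converse and explicit exponents for bounded densities.
\item In Section~\ref{sec:continuous}, we evaluate the region under continuity and compactness assumptions, in particular for the Gaussian MAC.
\item In Section~\ref{sec:speed}, we examine how far the exponents can be improved and how fast optimal codes approach the region.
\end{enumerate}

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. A \emph{channel} consists of nonempty sets $\cX_1,\dots,\cX_K$, a measurable space $\cZ$, and a probability measure $W(\cdot|x)$ on $\cZ$ for each $x\in\cX:=\prod_k\cX_k$. A single transmitter is covered by adding a second one with a one-letter alphabet. We fix cost functions $c_k:\cX_k\to[0,\infty)$ and a target distribution $q$ on $\cZ$.

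For $R,\Gamma\in[0,\infty)^K$, an \emph{$(n,R,\Gamma)$-code} $\cC$ consists of $K$ codebooks. The $k$th is a list of $N_k\le e^{nR_k}$ words $(x_{k,i}(m_k))_{i=1}^n$, $m_k\in[N_k]$, each with $\sum_i c_k(x_{k,i}(m_k))\le n\Gamma_k$. With $\cM=\prod_k[N_k]$ and $x_i(m)=(x_{k,i}(m_k))_k$, its output distribution is
\[
P_\cC=\frac1{|\cM|}\sum_{m\in\cM}\ \bigotimes_{i=1}^nW(\cdot|x_i(m)).
\]
For $\varepsilon\in[0,1)$, the \emph{$\varepsilon$-resolvability region} $\cR_\varepsilon$ is the closure of the set of $(R,\Gamma)$ that admit $(n,R,\Gamma)$-codes $\cC_n$, for all large $n$, with $\limsup_n\tv{P_{\cC_n}-q^n}\le\varepsilon$. If all costs are zero, we omit $\Gamma$.

A \emph{finite input law} is a finitely supported distribution of $(V,X_1,\dots,X_K)$ under which the $X_k$ are conditionally independent given $V$. The output $Z$ is drawn from $W(\cdot|X)$. For $S\subseteq[K]$, put $X_S=(X_k)_{k\in S}$, $R_S=\sum_{k\in S}R_k$ and
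\[
D^S_\alpha:=D_\alpha(P_{VX_SZ}\,\|\,P_{VX_S}\times q),\qquad 0<\alpha\le1,
\]
where $D_\alpha$ is the Rényi divergence. In particular,
\[
D_1^S=I(X_S;Z|V)+D(P_{Z|V}\|q\,|P_V).
\]
The empty set is always included, with $R_\emptyset=0$. Its constraint is the one that ties the output to $q$.

\begin{theorem}\label{thm:main}
For an arbitrary channel, costs and target, let $\cR'$ be the set of $(R,\Gamma)$ such that, for all $\alpha\in(0,1)$ and $\eta>0$, some finite input law satisfies
\begin{equation}\label{eq:region}
D^S_\alpha\le R_S+\eta\quad(S\subseteq[K]),\qquad \E c_k(X_k)\le\Gamma_k+\eta\quad(k\in[K]).
\end{equation}
Then $\cR_\varepsilon=\cR'$ for every $\varepsilon\in[0,1)$. Moreover, for each $(R,\Gamma)\notin\cR'$ there is $\delta>0$ such that, for every $n\ge1$, every $(n,R,\Gamma)$-code satisfies
\[
\tv{P_\cC-q^n}>1-e^{-n\delta}.
\]
In \eqref{eq:region}, $V$ needs at most $2^K+K+1$ values.
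\end{theorem}

In this generality, one cannot set $\alpha=1$ (Example~\ref{ex:singular}). The next theorem gives conditions under which mutual information does describe the region.

\begin{theorem}\label{thm:continuous}
Suppose that all alphabets are Polish spaces, that $x\mapsto W(\cdot|x)$ is weakly continuous, and that the sets $\{c_k\le a\}$ are compact for all $k$ and $a$. Then $(R,\Gamma)\in\cR'$ if and only if there are a finitely valued $V$ and Borel inputs $X_1,\dots,X_K$, conditionally independent given $V$, such that
\begin{equation}\label{eq:mi}
P_{Z|V=v}=q\ \text{ for all }v,\qquad I(X_S;Z|V)\le R_S\ \text{ for all }S,\qquad \E c_k(X_k)\le\Gamma_k\ \text{ for all }k.
\end{equation}
\end{theorem}

Finite channels satisfy these assumptions. For $K=2$ and zero costs, \eqref{eq:mi} is the region of~\cite[Theorem~1]{FBS}: only three averages over $V$ matter, so four values of $V$ suffice by Carathéodory's theorem. Theorem~\ref{thm:main} therefore contains that result and strengthens its converse to an exponential one.

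To state explicit exponents, define the \emph{deficiency}
\[
\Delta=\Delta(R,\Gamma):=\inf\ \max_{S\subseteq[K]}\,(D_1^S-R_S)\ \ge0,
\]
where the infimum is over finite input laws with $\E c_k(X_k)\le\Gamma_k$ for all $k$. Since $D_\alpha^S\le D_1^S$, the deficiency is positive outside $\cR'$.

\begin{theorem}\label{thm:explicit}
Suppose that $W(\cdot|x)\le Bq$ for all $x$, where $B<\infty$. Then every $(n,R,\Gamma)$-code satisfies
\begin{equation}\label{eq:expK}
\tv{P_\cC-q^n}\ge1-\exp\Big(-\frac{n\Delta^K}{6(10KB)^{K-1}}\Big).
\end{equation}
If in addition $\cX$ is finite, then also
\begin{equation}\label{eq:exp2}
\tv{P_\cC-q^n}\ge1-\exp\Big(-\frac{n\Delta^2}{60B|\cX|}\Big).
\end{equation}
\end{theorem}

For two transmitters, the exponent in \eqref{eq:expK} is $\Delta^2/(120B)$. The power $2$ is optimal there and in \eqref{eq:exp2} (Example~\ref{ex:bsc}). With a constant that depends only on $K$ and $B$, the power cannot be smaller than $K-1$ (Example~\ref{ex:hyper}). For $K\ge3$ we leave the gap between $K-1$ and $K$ open, and we do not determine the exact strong converse exponent.

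\section{Notation, Definitions and Prerequisites}

Logarithms are natural, $y^+=\max(y,0)$, and $\tv{P-Q}=\sup_A|P(A)-Q(A)|$. We write $N_S=\prod_{k\in S}N_k$, with $N_\emptyset=1$, and $u$ for the uniform distribution on $\cM$.

For $\alpha\in(0,1)$, the Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int(dP)^\alpha(dQ)^{1-\alpha}$, and $D_1=D$ is the relative entropy. We use three facts from~\cite{vEH}: $D_\alpha$ is nondecreasing in $\alpha$, it tends to $D$ as $\alpha\uparrow1$, and on a Polish space it is jointly lower semicontinuous under weak convergence. We also use the following consequence of Jensen's inequality. If $F\ge0$ is positive on the support of a distribution $Q$ on $\cM$, then
\begin{equation}\label{eq:dv}
\E_Q\log F\le D(Q\|u)+\log\E_uF.
\end{equation}

Let $w(\cdot|x)$ be a finite-valued density of the part of $W(\cdot|x)$ that is absolutely continuous with respect to $q$. Its integral may be less than one. Given a finite input law, choose a $q$-null set $\cN$ that carries the singular parts of the finitely many measures $W(\cdot|x)$ involved. Define
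\[
p_S(z|x_S,v)=\sum_{x_{S^c}}P(x_{S^c}|v)\,w(z|x),\qquad
L_S=\begin{cases}1/p_S(Z|X_S,V),&Z\notin\cN,\\0,&Z\in\cN.\end{cases}
\]
Then $L_S$ is almost surely finite, and for $s\in(0,1)$,
\begin{gather}
\E[L_S|V=v]\le1,\qquad \tv{P_{Z|V=v}-q}=\E[(1-L_\emptyset)^+|V=v],\label{eq:Lbasic}\\
\E L_S^s=\E\int p_S(z|X_S,V)^{1-s}\,q(dz)=\exp(-sD_{1-s}^S).\label{eq:Lrenyi}
\end{gather}
By \eqref{eq:Lrenyi}, the conditions \eqref{eq:region} involve only $2^K+K$ averages over $V$. Carathéodory's theorem thus gives the cardinality bound in Theorem~\ref{thm:main}. The slack $\eta$ in \eqref{eq:region} makes $\cR'$ closed.

\section{Proof of the Direct Theorem}\label{sec:direct}

In this section, we show that $\cR'\subseteq\cR_0$. We begin with the usual second-moment soft covering bound (cf.~\cite{Hayashi,Cuff,YA}), written so that singular channels are allowed.

\begin{lemma}\label{lem:cover}
Fix a finite input law with constant $V$, and $\gamma>0$. For block length one, draw $N_k$ codewords from $P_{X_k}$ for each $k$, all independently. Then
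\[
\E\tv{P_\cC-P_Z}\le\pi+2^{K/2}e^{-\gamma/2},\qquad
\pi:=\Prob(N_SL_S<e^\gamma\text{ for some }S\neq\emptyset).
\]
\end{lemma}

\begin{proof}
Let $\tilde w(z|x)=w(z|x)$ if $z\notin\cN$ and $p_S(z|x_S)\le N_Se^{-\gamma}$ for all $S\ne\emptyset$, and let $\tilde w(z|x)=0$ otherwise. Let $\tilde p(z)$ be the average of $\tilde w(z|\cdot)$ over all tuples of codewords. The nonnegative measure $P_\cC-\tilde pq$ has expected mass $\pi$, and $\E P_\cC=P_Z$. Hence
\[
\E\tv{P_\cC-P_Z}\le\pi+\frac12\int\sqrt{\operatorname{Var}\tilde p(z)}\,q(dz).
\]
Two terms of $\tilde p(z)$ whose message tuples differ in every coordinate are independent. The pairs that agree exactly on $S\neq\emptyset$ form a fraction at most $1/N_S$ of all pairs. Each has covariance at most
\[
\E\big[\E[\tilde w(z|X)|X_S]^2\big]\le N_Se^{-\gamma}\,\E\tilde w(z|X).
\]
So $\operatorname{Var}\tilde p(z)\le2^Ke^{-\gamma}\E\tilde w(z|X)$, and the Cauchy--Schwarz inequality finishes the proof.
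\end{proof}

The input laws in \eqref{eq:region} need not converge in any sense, and their outputs only approximate $q$. We therefore pass to a limit of the likelihood ratios and choose the input law after the block length.

\begin{proof}[Proof of the direct part of Theorem~\ref{thm:main}]
Let $(R,\Gamma)\in\cR'$. For $j\ge2$, let $P^{(j)}$ satisfy \eqref{eq:region} with $\alpha=1-1/j$ and $\eta=1/j$, with $V$ on a common finite alphabet. Along a subsequence, $P_V^{(j)}\to\lambda$.

\emph{Step 1: limit laws.} Let $\lambda_v>0$. Given $V=v$, the nonnegative vector $((L_S)_S,(c_k(X_k))_k)$ has means that are bounded for large $j$, so its laws are tight. Along a further subsequence, they converge weakly, for each such $v$, to the law of a vector $((L_{S,v})_S,(C_{k,v})_k)$. Fatou's lemma gives $\E L_{S,v}\le1$ and $\sum_v\lambda_v\E C_{k,v}\le\Gamma_k$.

Fix $s\in(0,1)$. By \eqref{eq:Lbasic}, the variables $L_S^s$ are uniformly integrable given $V=v$, and the values $v$ with $\lambda_v=0$ contribute $o(1)$ to $\E L_S^s$. By \eqref{eq:Lrenyi} and monotonicity in $\alpha$,
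\[
\sum_v\lambda_v\E L_{S,v}^s\ge e^{-sR_S}\ge1-sR_S.
\]
As $s\downarrow0$, the quotient $(1-y^s)/s$ increases to $-\log y$, and it is at least $1-y$. Monotone convergence shows that each $\log L_{S,v}$ is integrable and
\begin{equation}\label{eq:limitmean}
\sum_v\lambda_v\E[-\log L_{S,v}]\le R_S.
\end{equation}
Take $S=\emptyset$. We have $\E[1-L_{\emptyset,v}]\ge0$, and $-\log y\ge1-y$ with equality only at $y=1$. Thus \eqref{eq:limitmean} forces $L_{\emptyset,v}=1$ almost surely. By \eqref{eq:Lbasic},
\begin{equation}\label{eq:outconv}
\tv{P^{(j)}_{Z|V=v}-q}\to0\qquad(\lambda_v>0).
\end{equation}

\emph{Step 2: codes.} Fix $\eta>0$. For each $n$, choose $v_1,\dots,v_n$ in the support of $\lambda$, with empirical distribution tending to $\lambda$. For independent vectors $((L_{S,i})_S,(C_{k,i})_k)$ having the limit laws that belong to $v_i$, put
\[
b_n=\sum_{S\ne\emptyset}\Prob\Big(\prod_iL_{S,i}\le e^{-n(R_S+\eta)}\Big)+\sum_k\Prob\Big(\sum_iC_{k,i}\ge n(\Gamma_k+\eta)\Big).
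\]
The weak law of large numbers gives $b_n\to0$. The events in this sum are closed. So for fixed $n$, the portmanteau theorem provides a $j$ for which the same sum, computed with the laws $P^{(j)}(\cdot|V=v_i)$, is at most $b_n+1/n$. We take $j$ so large that the distances in \eqref{eq:outconv} are also at most $n^{-2}$.

Draw $N_k=\lfloor e^{n(R_k+3\eta)}\rfloor$ words from $\bigotimes_iP^{(j)}_{X_k|V=v_i}$. For large $n$ and $S\ne\emptyset$, we have $\log N_S\ge n(R_S+2\eta)$. Apply Lemma~\ref{lem:cover} to the $n$-fold channel with $\gamma=n\eta$. Its variables $L_S$ are the products of the single-letter ones. If $f_k$ denotes the fraction of words in codebook $k$ with cost above $n(\Gamma_k+\eta)$, we obtain
\[
\E\Big[\tv{P_\cC-q^n}+\sum_kf_k\Big]\le b_n+\frac2n+2^{K/2}e^{-n\eta/2}\to0.
\]
Pick a realization that meets this bound. For large $n$, each codebook contains a word of admissible cost, and we overwrite its costly words with that word. This moves $P_\cC$ by at most $\sum_kf_k$. Hence the rates $R_k+3\eta$ and costs $\Gamma_k+\eta$ are achievable with vanishing distance. Letting $\eta\downarrow0$ gives $(R,\Gamma)\in\cR_0$.
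\end{proof}

\section{Converse Theorem}\label{sec:converse}

The converse rests on the following statement about a single code.

\begin{theorem}\label{thm:converse}
Let $\delta\ge0$, let $T\ge1$ be an integer, and suppose that an $(n,R,\Gamma)$-code satisfies $1-\tv{P_\cC-q^n}\ge e^{-n\delta}$. Then there is a finite input law with $\E c_k(X_k)\le\Gamma_k$ for all $k$ and with the following properties, where $h_B:=\E\int(w(z|X)-B)^+q(dz)$. For all $S\subseteq[K]$, $s\in(0,1)$, $B\ge1$ and $\beta\ge KB/T$,
\begin{equation}\label{eq:conv}
\E L_S^s+\beta^{-s}h_B\ge\exp\Big(-s\Big[R_S+\beta+\Big(1+\frac1s+2^KT^{K-1}\Big)\delta\Big]\Big).
\end{equation}
For all $B>e$,
\begin{equation}\label{eq:tail}
h_B\le\frac{2(1+R_{[K]})}{\log B}+2\delta.
\end{equation}
\end{theorem}

Fix such a code. The absolutely continuous part of the output given $m$ has $q^n$-density $w_m(z^n)=\prod_iw(z_i|x_i(m))$. Put
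\[
p=\E_uw_m,\qquad\theta=\min(1,1/p),\qquad g(m)=\int\theta w_m\,dq^n\in[0,1].
\]
The number $g(m)$ is the share of message tuple $m$ in the overlap of $P_\cC$ and $q^n$:
\begin{equation}\label{eq:overlap}
\E_ug=\int\min(p,1)\,dq^n=1-\tv{P_\cC-q^n}\ge e^{-n\delta}.
\end{equation}
We prove two lemmas. The first limits how well the output can be predicted from $m_S$ when $g(m)$ is not too small.

\begin{lemma}[Prediction bound]\label{lem:test}
Let $S\subseteq[K]$, let $s\in(0,1)$, and let $Q$ be a distribution on $\{g>0\}$. For each $m_S$, let $\varphi_{m_S}\ge0$ satisfy $\int\varphi_{m_S}dq^n\le1$. Suppose that $A(m):=\int_{\{w_m>0\}}w_m\varphi_{m_S}^{-s}\,dq^n$ is finite on the support of $Q$. Then
\[
-\E_Q\log A\le snR_S+sD(Q\|u)+(1+s)\,\E_Q\log\frac1g.
\]
\end{lemma}

\begin{proof}
Let $F(m)=\int\theta w_m\varphi_{m_S}dq^n$. On the support of $Q$, Hölder's inequality and $\theta\le1$ give $g^{1+s}\le F^sA$. For each $m_S$, the average of $w_m$ over $m_{S^c}$ is at most $N_Sp$. Since $\theta p\le1$, it follows that $\E_uF\le N_S\le e^{nR_S}$. Take logarithms in $g^{1+s}\le F^sA$ and apply \eqref{eq:dv}.
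\end{proof}

The tuples with large $g$ need not form a product set, so conditioning on them makes the transmitters dependent. The second lemma finds small product sets on which $g$ is large on average. For an array $M=(M_k^j)_{k\in[K],j\in[t]}$ with $M_k^j\in[N_k]$, and for $a\in[t]^K$, write $M^a=(M_k^{a_k})_k\in\cM$. Write $M^{-a}$ for the remaining $K(t-1)$ entries.

\begin{lemma}[Product subcodes]\label{lem:box}
There are $t\in\{T+1,\dots,2T\}$ and a random array $M$ such that, for every $a\in[t]^K$,
\[
\E\log\frac1{g(M^a)}\le n\delta,\qquad \E\,D(P_{M^a|M^{-a}}\|u)\le2^KT^{K-1}n\delta.
\]
\end{lemma}

\begin{proof}
Let $\E_0$ denote expectation with independent uniform entries, and put $\Xi_t=\E_0\prod_{a\in[t]^K}g(M^a)\le1$. Given the entries of transmitters $2,\dots,K$, the product splits into $t$ i.i.d.\ factors, one for each entry of transmitter $1$. By Jensen's inequality,
\[
\Xi_t\ge\Big(\E_0\prod_{a:\,a_1=1}g(M^a)\Big)^t.
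\]
Repeating this for the other transmitters and using \eqref{eq:overlap} gives $\Xi_t\ge e^{-t^Kn\delta}$. The $T$ numbers $\log(\Xi_{t-1}/\Xi_t)$ with $T<t\le2T$ therefore sum to at most $(2T)^Kn\delta$. Fix a $t$ in this range with
\begin{equation}\label{eq:pigeon}
\log(\Xi_{t-1}/\Xi_t)\le2^KT^{K-1}n\delta.
\end{equation}

Let $M$ have density $\prod_ag(M^a)/\Xi_t$ with respect to the uniform law. This distribution is invariant under permuting the entries of any one transmitter, so it suffices to treat $a=(t,\dots,t)$. Its relative entropy from the uniform law is $t^K\E\log g(M^a)-\log\Xi_t$. This is nonnegative, which proves the first claim.

For the second claim, write $\prod_bg(M^b)=G'G''$, where $G'$ collects the factors with $b\in[t-1]^K$ and thus depends only on $M^{-a}$. Let $\rho=\E_0[G''|M^{-a}]$. Given $M^{-a}$, the tuple $M^a$ has density $G''/\rho\le1/\rho$ with respect to $u$. Hence
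\[
\E\,D(P_{M^a|M^{-a}}\|u)\le\E\log\frac1\rho\le\log\E\frac1\rho
=\log\frac{\E_0[G'1_{\rho>0}]}{\Xi_t}\le\log\frac{\Xi_{t-1}}{\Xi_t},
\]
and \eqref{eq:pigeon} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take $M$ from Lemma~\ref{lem:box}. Let $V=(M,I)$, where $I$ is uniform on $[n]$ and independent of $M$. Given $V$, transmitter $k$ picks $j\in[t]$ uniformly, independently of the others, and sets $X_k=x_{k,I}(M_k^j)$. This is a finite input law. It meets the cost constraints because every codeword does.

\emph{Proof of \eqref{eq:conv}.} Put $w_i^a=w(\cdot|x_i(M^a))$ and $\bar w_i^a=\min(w_i^a,B)$, and define
\[
r_i^a=t^{-|S^c|}\sum_{b:\,b_S=a_S}\bar w_i^b,\qquad
\hat r_i^a=t^{-|S^c|}\sum_{\substack{b:\,b_S=a_S\\ b_k\ne a_k\ \forall k\notin S}}\bar w_i^b .
\]
The second sum omits a fraction at most $K/t$ of the terms of the first, so
\begin{equation}\label{eq:loo}
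r_i^a\le\hat r_i^a+\beta.
\end{equation}
After this omission, $\hat r_i^a$ depends only on $M^{-a}$ and on the coordinates of $M^a$ in $S$. Conditionally on $M^{-a}$, we may therefore apply Lemma~\ref{lem:test} with
\[
Q=P_{M^a|M^{-a}},\qquad\varphi(z^n)=\prod_i\frac{\hat r_i^a(z_i)+\beta}{1+\beta}.
\]
Here $A=\prod_iA_i^a$ with $A_i^a=(1+\beta)^s\int w_i^a(\hat r_i^a+\beta)^{-s}dq$. Averaging over $M^{-a}$ and using Lemma~\ref{lem:box} gives
\[
-\frac1n\sum_i\E\log A_i^a\le sR_S+s2^KT^{K-1}\delta+(1+s)\delta.
\]
Let $\bar A$ be the mean of $A_i^a$ over $M$ and over uniform $i$ and $a$. By Jensen's inequality,
\begin{equation}\label{eq:Alower}
\bar A\ge\exp\big(-sR_S-s2^KT^{K-1}\delta-(1+s)\delta\big).
\end{equation}

For an upper bound, split $w_i^a=\bar w_i^a+(w_i^a-B)^+$. By \eqref{eq:loo},
\[
(1+\beta)^{-s}A_i^a\le\int_{\{r_i^a>0\}}\bar w_i^a(r_i^a)^{-s}dq+\beta^{-s}\int(w_i^a-B)^+dq .
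\]
The function $r_i^a$ does not depend on $a_{S^c}$, and it is the average of $\bar w_i^a$ over $a_{S^c}$. So the first integral averages over $a_{S^c}$ to $\int(r_i^a)^{1-s}dq$. Moreover, $r_i^a\le p_S(\cdot|x_S,v)$ for $v=(M,i)$ and $x=x_i(M^a)$. With \eqref{eq:Lrenyi}, we get
\[
\bar A\le e^{s\beta}\big(\E L_S^s+\beta^{-s}h_B\big).
\]
Together with \eqref{eq:Alower}, this is \eqref{eq:conv}.

\emph{Proof of \eqref{eq:tail}.} Write $N=N_{[K]}$ and $L=L_{[K]}$, and let $s=1/\log B\in(0,1)$. Since $\theta w_m\le\min(w_m,N)\le N^sw_m^{1-s}$, we have
\[
g(M^a)\le N^s\prod_i\int(w_i^a)^{1-s}dq.
\]
Take logarithms and average. Lemma~\ref{lem:box} and Jensen's inequality yield
\[
\E L^s\ge e^{-sR_{[K]}-\delta}\ge1-sR_{[K]}-\delta.
\]
On the other hand, $L^s\le1+sL$ always holds, and $L^s\le1/e$ if $L<1/B$. Hence
\[
\E L^s\le1+s-(1-1/e)\,\Prob(L<1/B).
\]
Since $h_B\le\Prob(L<1/B)$ and $1-1/e>1/2$, the bound \eqref{eq:tail} follows.
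\end{proof}

\begin{proof}[Proof of the converse part of Theorem~\ref{thm:main}]
Let $(R,\Gamma)\notin\cR'$. There are $\alpha=1-s$ and $\eta>0$ for which no finite input law satisfies \eqref{eq:region}. Put
\[
\beta=\eta/2,\qquad\sigma=e^{-sR_{[K]}}\big(e^{-3s\eta/4}-e^{-s\eta}\big)>0.
\]
First choose $B>e$ with $2\beta^{-s}(1+R_{[K]})/\log B\le\sigma/2$. Then let $T=\lceil KB/\beta\rceil$. Finally choose $\delta>0$ with
\[
2\beta^{-s}\delta\le\sigma/2,\qquad(1+1/s+2^KT^{K-1})\delta\le\eta/4.
\]
None of these choices depends on $n$. If some $(n,R,\Gamma)$-code had $\tv{P_\cC-q^n}\le1-e^{-n\delta}$, Theorem~\ref{thm:converse} would give an input law that meets the cost constraints and satisfies
\[
\E L_S^s\ge e^{-s(R_S+3\eta/4)}-\sigma\ge e^{-s(R_S+\eta)}\qquad(S\subseteq[K]).
\]
By \eqref{eq:Lrenyi}, this law satisfies \eqref{eq:region}, a contradiction. This proves the exponential bound. As $\cR'$ is closed, we conclude that $\cR_0\subseteq\cR_\varepsilon\subseteq\cR'\subseteq\cR_0$.
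\end{proof}

\subsection{Explicit Exponents}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
We may assume that $\Delta>0$ and $1-\tv{P_\cC-q^n}=e^{-n\delta}$ with $\delta<\infty$. The existence of a code implies that of an admissible input law, so $\Delta\le\log B<B$.

For any finite input law, $\imath=-\log L_S$ has mean $D_1^S$ and satisfies $\imath\le\log B$. For $s\le1/2$, Taylor's theorem gives
\[
e^{-s\imath}\le1-s\imath+\tfrac12s^2\imath^2\max(1,e^{-\imath/2}).
\]
If $\imath\ge0$, then $\imath^2\le\log^2B\le B-1$. If $\imath<0$, then $\imath^2e^{-\imath/2}\le3e^{-\imath}=3L_S$. Since $\E L_S\le1$ and $B+2\le3B$,
\begin{equation}\label{eq:taylor}
\E L_S^s\le1-sD_1^S+\tfrac32Bs^2.
\end{equation}

\emph{Proof of \eqref{eq:expK}.} Here $h_B=0$. Combining \eqref{eq:conv}, with $\beta=KB/T$, and \eqref{eq:taylor} gives
\[
\Delta\le\frac{KB}T+\frac32Bs+\Big(1+\frac1s+2^KT^{K-1}\Big)\delta.
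\]
Take $s=\Delta/(6B)$ and $T=\lceil4KB/\Delta\rceil\le5KB/\Delta$. Each of the first two terms is at most $\Delta/4$, and the factor of $\delta$ is at most $3(10KB/\Delta)^{K-1}$. Solving for $\delta$ gives \eqref{eq:expK}.

\emph{Proof of \eqref{eq:exp2}.} For finite inputs, we replace Lemma~\ref{lem:box} by an extremal product set, following the idea of Kosut's wringing~\cite{Kosut}. Let $s=\Delta/(10B|\cX|)\le1/4$. Choose a nonempty product set $\cM'\subseteq\cM$ that maximizes $u(\cM')^s\,\E_u[g|\cM']$, and let $Q$ be proportional to $g1_{\cM'}$. Comparison with $\cM$ shows that $\E_u[g|\cM']\ge e^{-n\delta}$ and $u(\cM')\ge e^{-n\delta/s}$. Consequently,
\[
D(Q\|u)\le(1+1/s)n\delta,\qquad\E_Q\log(1/g)\le\log\E_Q(1/g)\le n\delta.
\]
Let $P_i$ and $Q_i$ be the laws of $x_i(m)$ under the uniform distribution on $\cM'$ and under $Q$. The set $\{m\in\cM':x_i(m)=x\}$ is a product set, so maximality gives $Q_i(x)\le P_i(x)^{1-s}$.

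Let $V$ be uniform on $[n]$ and $P_{X|V=i}=P_i$. This is a finite input law that meets the cost constraints. For $P_i(x)>0$, put $a_i(x)=\int w(z|x)p_S(z|x_S,i)^{-s}q(dz)$. From $P_i(x)w(\cdot|x)\le p_S(\cdot|x_S,i)\le B$ we get $B^{-s}\le a_i(x)\le P_i(x)^{-s}$. Summing over the support of $P_i$,
\begin{align*}
\sum_x(Q_i-P_i)a_i=\sum_x(Q_i-P_i)(a_i-B^{-s})&\le\sum_xP_i(P_i^{-s}-1)(P_i^{-s}-B^{-s})\\
&\le s^2\sum_x\sqrt{P_i}\,\log\frac1{P_i}\log\frac B{P_i}\le3B|\cX|s^2.
\end{align*}
The last step uses $\sqrt y\log(1/y)\le1$ and $\sqrt y\log^2(1/y)\le3$ on $(0,1]$. Now apply Lemma~\ref{lem:test} with $\varphi_{m_S}(z^n)=\prod_ip_S(z_i|x_i(m)_S,i)$. With $-\log y\ge1-y$, it gives
\[
1-sR_S-3\delta\le\frac1n\sum_{i,x}Q_i(x)a_i(x)\le\E L_S^s+3B|\cX|s^2.
\]
By \eqref{eq:taylor}, $\Delta\le3\delta/s+5B|\cX|s=3\delta/s+\Delta/2$, which is \eqref{eq:exp2}.
\end{proof}

\section{The Region for Continuous Channels}\label{sec:continuous}

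\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
Let $(R,\Gamma)\in\cR'$, and take $P^{(j)}$ and $\lambda$ as in Section~\ref{sec:direct}. If $\lambda_v>0$, the laws $P^{(j)}_{X_k|V=v}$ have bounded expected cost for large $j$, so they are tight. Pass to a subsequence along which they all converge weakly. Their products then converge to the product of the limits. Since $W$ is weakly continuous, the joint laws of $(V,X,Z)$ converge to a law with $V\sim\lambda$, conditionally independent inputs and channel $W$.

The costs are lower semicontinuous, so the limit has $\E c_k(X_k)\le\Gamma_k$. By monotonicity and lower semicontinuity of the Rényi divergence, it has $D_\alpha^S\le R_S$ for every $\alpha<1$, and hence $D_1^S\le R_S$. The case $S=\emptyset$ gives $P_{Z|V=v}=q$ on the support of $\lambda$. The other cases then give \eqref{eq:mi}.

Conversely, assume \eqref{eq:mi}. Since $I(X;Z|V)<\infty$, each $P_{XZ|V=v}$ has a jointly measurable density with respect to $P_{X|V=v}\times q$. With this density as $w$, with $\cN=\emptyset$, and with integrals in place of sums over inputs, the proof of Lemma~\ref{lem:cover} is unchanged. We also have $\E[-\log L_S]=I(X_S;Z|V)\le R_S$. Step~2 of Section~\ref{sec:direct}, applied to the constant sequence of laws, gives $(R,\Gamma)\in\cR_0=\cR'$.
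\end{proof}

\begin{cor}[Gaussian MAC]
Let $Z=X_1+\dots+X_K+G$ with real inputs and standard normal noise $G$. Let $c_k(x)=x^2$, and let $q$ be centered normal with variance $1+P$, where $P\ge0$. For every $\varepsilon\in[0,1)$, we have $(R,\Gamma)\in\cR_\varepsilon$ if and only if there are $P_k\in[0,\Gamma_k]$ with $\sum_kP_k=P$ and
\[
R_S\ge\frac12\log\frac{1+P}{1+P-\sum_{k\in S}P_k}\qquad(S\subseteq[K]).
\]
\end{cor}

\begin{proof}
Theorem~\ref{thm:continuous} applies, and centered normal inputs show that the condition is sufficient. Conversely, assume \eqref{eq:mi}. By Cramér's theorem~\cite{Cramer}, independent summands of a normal variable are normal, possibly degenerate. So given $V=v$, the inputs are normal with variances $P_k(v)$ that sum to $P$. Then $I(X_S;Z|V=v)$ is the displayed expression evaluated at $(P_k(v))_k$. That expression is convex, so $P_k=\E P_k(V)$ has the required properties.
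\end{proof}

\begin{example}[Mutual information can fail]\label{ex:singular}
Take one transmitter, no costs, and $q$ uniform on $[0,1]$. For integers $j\ge1$ and $y\in[0,1]$, let $W(\cdot|j,y)$ be the mixture of $q$ and the point mass at $y$ with weights $1-1/j$ and $1/j$. A uniform $y$ produces the output $q$. Every input with output $q$ has infinite mutual information, because $D(W(\cdot|j,y)\|q)=\infty$ for all $(j,y)$. Yet the single codeword that repeats the letter $(n^2,0)$ achieves distance at most $1/n$, so rate zero suffices.
\end{example}

\section{Sharpness and Second-Order Rates}\label{sec:speed}

Throughout this section, all costs are zero.

\subsection{The Powers of the Deficiency}

\begin{example}[The power $2$ is needed]\label{ex:bsc}
Let transmitter $1$ use a binary symmetric channel of capacity $C\in(0,\log2)$, let the other transmitters have one-letter alphabets, and let $q$ be uniform. Then $D_1^{\{1\}}=C$ for every input law, so $R_1=C-n^{-1/2}$ gives $\Delta\ge n^{-1/2}$. Apply Lemma~\ref{lem:cover} to the $n$-fold channel with uniform inputs, $N_1=\lfloor e^{nR_1}\rfloor$, $N_k=n$ for $k\ge2$, and $\gamma=\log n$. By the central limit theorem, the distance stays bounded away from one. Hence no bound of the form $1-\exp(-cn\Delta^\kappa)$ with $c>0$ and $0<\kappa<2$ holds for this channel.
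\end{example}

\begin{example}[Alphabet-free bounds need the power $K-1$]\label{ex:hyper}
For large $n$, let $N=4^n$ and $t=\lceil(9K\log N)^{1/(K-1)}\rceil$. Choose $G\subseteq[N]^K$ uniformly at random. By Hoeffding's inequality, the density of $G$ in a given product of $t$-element sets lies outside $[1/4,3/4]$ with probability at most $2e^{-t^K/8}$. Since $2N^{Kt}e^{-t^K/8}<1$, we can fix $G$ such that all these densities lie in $[1/4,3/4]$. A distribution whose atoms are at most $1/t$ is a mixture of uniform distributions on $t$-element sets. So every product of such distributions gives $G$ a mass in $[1/4,3/4]$.

Let $\cX_k=[N]$. The output consists of $z_0\in\{\pm1\}$ and $z_1,\dots,z_K\in\{\pm1\}^N$. Let $q$ be uniform and
\[
w(z|x)=(1+z_01_{x\notin G})\prod_{k=1}^K(1+z_k(x_k))\le B:=2^{K+1}.
\]

We first bound $\Delta$. Under a product input $P=\prod_kP_k$, the marginal densities of $Z_0$ and $Z_k$ are $1+z_0P(G^c)$ and $1+\sum_xP_k(x)z_k(x)$. They lie in $[0,2]$, where $y\log y-y+1\ge(y-1)^2/4$. By data processing,
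\[
D(P_Z\|q)\ge\tfrac14\max\big(P(G^c)^2,\ \max_k\lVert P_k\rVert_2^2\big).
\]
Suppose that $\lVert P_k\rVert_2^2\le1/(4t)$ for all $k$. Then the atoms of $P_k$ of size at most $1/(2t)$ carry mass at least $1/2$, and conditioning on them shows that $P(G^c)\ge2^{-K-2}$. So in either case $D(P_Z\|q)\ge1/(16t)$ for large $n$. The constraint $S=\emptyset$ gives $\Delta\ge1/(16t)$ at all rates.

Now let each transmitter repeat a uniformly chosen letter $n$ times. Put
\[
p_*=N^{-K}\sum_{x\in[N]^K}\prod_{i=1}^n\prod_{k=1}^K(1+z_{k,i}(x_k)),
\]
and let $p_G$ be the same sum restricted to $x\in G$. The output density is at least $p_G$, and $\int p_G\,dq^n\ge1/4$. Also $\int p_*dq^n=1$ and $\int p_*^2dq^n=(1+(2^n-1)/N)^K\to1$. Therefore
\[
1-\tv{P_\cC-q^n}\ge\int p_G\,dq^n-\int(p_*-1)^+dq^n\ge\tfrac14-o(1).
\]
Since $t=O(n^{1/(K-1)})$, a bound of the form $1-\exp(-cn\Delta^\kappa)$ with $\kappa>0$ and $c=c(K,B)>0$ requires $\kappa\ge K-1$.
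\end{example}

\subsection{Second-Order Rates}

For finite channels, the deficiency controls the distance to the region through a power law.

\begin{cor}\label{cor:poly}
Let all alphabets be finite, let $q$ have full support, and let $\cR'$ be nonempty. There are $C,\kappa>0$, depending on $W$ and $q$, such that every $(n,R)$-code with $\tv{P_\cC-q^n}\le\varepsilon<1$ satisfies
\[
R+C\Big(\frac1n\log\frac1{1-\varepsilon}\Big)^{\kappa}(1,\dots,1)\in\cR'.
\]
\end{cor}

\begin{proof}
The product inputs form a compact semialgebraic set. By Theorem~\ref{thm:continuous}, its subset $\mathcal P_0$ of inputs with output $q$ is nonempty. The Łojasiewicz inequality~\cite[Corollary~2.6.7]{BCR} states that if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2=0$ implies $f_1=0$, then $|f_1|^d\le c|f_2|$ for some $d$ and $c$. Apply it to $f_1(P)=\operatorname{dist}(P,\mathcal P_0)$ and $f_2(P)=\tv{P_Z-q}$.

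Each $D(P_{X_SZ}\|P_{X_S}\times q)$ is a combination of entropies and a linear term, hence Hölder continuous in $P$. With Pinsker's inequality, we find $C_1$ and $\kappa_1\in(0,1]$ such that moving $P$ to a nearest point of $\mathcal P_0$ changes each of these divergences by at most $C_1D(P_Z\|q)^{\kappa_1}$. Do this for every value of $V$ in a law that nearly attains $\Delta$. Jensen's inequality and the closedness of $\cR'$ give
\[
R+(\Delta+C_1\Delta^{\kappa_1})(1,\dots,1)\in\cR'.
\]
With $B=1/\min_zq(z)$, we have $\Delta\le\log B$, and \eqref{eq:exp2} gives $\Delta^2\le60B|\cX|\,n^{-1}\log\frac1{1-\varepsilon}$. The claim follows with $\kappa=\kappa_1/2$.
\end{proof}

The achievable second-order terms in~\cite{FBS,WH} have order $n^{-1/2}$, which might suggest that $\kappa=1/2$ is always possible. In fact, no positive $\kappa$ works for all finite two-user channels, even when the distance vanishes.

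\begin{example}[No square-root law]\label{ex:slow}
Fix $d\ge3$. Transmitter $1$ sends bits $(a_0,\dots,a_d)$, and transmitter $2$ sends a bit $b$. Put
\[
f_0=a_1-b,\qquad f_j=a_{j+1}-a_jb\quad(1\le j<d),\qquad f_d=a_d.
\]
The output is $(Z_0,J,Z_1)$. Here $Z_0=a_0$ if $a_1=0$, and $Z_0$ is an independent fair bit otherwise. The index $J$ is uniform on $\{0,\dots,d\}$, and $Z_1\in\{\pm1\}$ has conditional mean $f_J/2$. The target $q$ is uniform.

A product input with output $q$ has $\E f_j=0$ for all $j$. This gives $\E a_j=(\E b)^j$ for $j\ge1$ and $\E a_d=0$, so $a_1=\dots=a_d=b=0$ almost surely. By Theorem~\ref{thm:continuous}, the region is $\{R_1\ge\log2,\ R_2\ge0\}$.

For block length $n$, let $\tau=n^{-1/d}$. Use independent bits with $\E a_0=1/2$, $\E b=\tau$ and $\E a_j=\tau^j$ for $j\ge1$. Then $Z_0$ is a fair bit independent of $(J,Z_1)$, we have $\E f_j=0$ for $j<d$, and $\E f_d=1/n$. Hence $D(P_Z\|q)\le n^{-2}$, and $\tv{P_Z^n-q^n}\to0$ by Pinsker's inequality.

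Given the inputs, the pair $(J,Z_1)$ has divergence at most $1/4$ from the uniform law, and this divergence is zero if $a_1=\dots=a_d=b=0$. Thus
\[
I(X_1,X_2;Z)\le\E D(W(\cdot|X)\|q)\le(1-\tau)\log2+\tau/2+O(\tau^2).
\]
Take $R_1=I(X_1;Z|X_2)+\tau/25$ and $R_2=I(X_2;Z)+\tau/25$. Then $R_S\ge I(X_S;Z)+\tau/25$ for every $S\neq\emptyset$. Apply Lemma~\ref{lem:cover} to the $n$-fold channel, with $N_k=\lfloor e^{nR_k}\rfloor$, reference measure $P_Z^n$ and $\gamma=n\tau/50$. On fixed finite alphabets, information densities have uniformly bounded variance, so Chebyshev's inequality gives $\pi=O(1/(n\tau^2))\to0$. Since $\log2-\frac12-\frac2{25}>\frac1{10}$, we obtain codes with
\[
\tv{P_{\cC_n}-q^n}\to0,\qquad R_1+R_2\le\log2-\tfrac1{10}n^{-1/d}\quad\text{for large }n.
\]
For this channel, Corollary~\ref{cor:poly} can therefore hold only with $\kappa\le1/d$. In particular, the optimal sum rate has no expansion of the form $\log 2+O(n^{-1/2})$.
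\end{example}

\end{document}
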